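\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\allowdisplaybreaks

\title{\bf Weak convergence of weighted empirical processes\\ under selection on observables:\\ a short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution functions of two potential outcomes can be estimated by weighting the observations with a sieve logit estimate of the propensity score. Conti and De Giovanni (2019) state that the resulting empirical process converges weakly to a bivariate Gaussian process. In this paper a short, self-contained proof is given, based on the likelihood equations, one orthogonal projection and one Taylor expansion. The proof isolates a deterministic bias. After the bias is subtracted, the Gaussian limit holds over the whole original range of sieve sizes, with less smoothness, and for arbitrary outcome distributions. The uncentered statement holds if and only if the bias is $o(n^{-1/2})$. An explicit example shows that this can fail under the original hypotheses.
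\end{abstract}

\noindent{\bf Keywords}. Potential outcomes, propensity score, sieve estimation, empirical processes, weak convergence, bias.

\section{Introduction}

When a treatment is not assigned at random, treated and untreated subjects can be made comparable by weighting each of them with the reciprocal of the estimated probability of the treatment received. Hirano, Imbens and Ridder \cite{HIR} studied this method for the Average Treatment Effect, estimating the propensity score by logistic regression on a growing number $K$ of polynomials. Quantile effects are dealt with in \cite{Firpo}, and whole distribution functions (d.f.s) in \cite{DH} and \cite{CDG}. The main result of Conti and De Giovanni \cite[Prop.~2]{CDG}, on which their confidence bands and tests rest, is a functional central limit theorem for the two weighted d.f.s.

The difficult part of such a theorem is the effect of the estimated weights. In \cite{CDG}, as in the earlier work of Donald and Hsu \cite{DH}, it is handled through the expansion of \cite{HIR} and its addendum. That argument introduces a population logit fit, linearizes the estimated coefficients by inverting information matrices, and bounds a chain of remainder terms. Each bound must then be made uniform in the argument of the d.f. A recent uniform version of the expansion, for a process indexed by covariates and under smoothness of the outcome regressions, is in \cite{LS}.

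In the present paper the coefficients are never linearized, and neither a population fit nor a matrix inverse is used. We subtract from the estimator a single likelihood equation, which equals zero, and expand once around the true propensity score. The equation is chosen so that the mean of the linear term {\em does not depend on the fitted score}. Only two remainders are left, and a crude $n^{-1/4}$ rate, obtained by concavity, disposes of both. No result of \cite{CDG} or \cite{HIR} is used.

The ingredients have precedents. The quantity we expand is an augmented weighting estimator in the sense of \cite{RRZ}. The use of score equations to produce the augmentation appears in \cite{EHL}, for the highly adaptive lasso, with an unweighted projection whose error is assumed to be $O_p(n^{-1/4})$. The information-weighted projection used here is implicit in \cite{HIR} and explicit in \cite{SMDW}, for correctly specified logit models. For least squares series estimators, it is well known that orthogonality makes the bias a product of two approximation errors; cfr.\ \cite{Newey94}, \cite{IN} and the recent account \cite{HD}. Localization by concavity is also standard; cfr.\ \cite{HP}. Our contribution is to combine these ideas into a brief argument that is uniform in the outcome and needs no smoothness of its conditional distribution.

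Our statement differs from the printed one in two respects, because the latter is not true as it stands. First, a condition on the distribution of the covariates is made explicit. It follows from the assumptions of \cite{HIR}, on which \cite{CDG} relies, and without some such condition the estimator need not exist. Second, for the smaller values of $K$ allowed in \cite{CDG} the bias may dominate. We prove the limit theorem with the bias subtracted, for all those values of $K$. Under the covariate condition, this gives the conclusion of \cite[Prop.~2]{CDG} in every case in which it is true.

Section~\ref{sec:problem} sets out the problem, and Section~\ref{sec:est} contains the estimators and the limit theorem. The two changes are justified by examples in Section~\ref{sec:role}. Proofs are gathered in the Appendix.

\section{The problem}\label{sec:problem}

Let $T\in\{0,1\}$ be the treatment indicator, $X$ the covariates, and $Y_{(1)},Y_{(0)}$ the potential outcomes. The data are $n$ independent copies $A_1,\dots,A_n$ of $A=(X,T,Y)$, where $Y=Y_{(T)}$. Write $F_j(y)$ and $F_j(y|x)$ for the marginal and conditional d.f.s of $Y_{(j)}$. Let $p(x)=P(T=1|X=x)$, $p_1=p$ and $p_0=1-p$. As in \cite{CDG}, the following conditions are in force throughout.
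\begin{itemize}
\item[(i)] $(Y_{(1)},Y_{(0)})$ and $T$ are conditionally independent given $X$.
\item[(ii)] $X$ has compact support $\X\subset\R^l$.
\item[(iii)] $\delta\le p\le1-\delta$ on $\X$, for some $\delta>0$.
\end{itemize}
The goal is inference on $(F_1,F_0)$. With $L(z)=1/(1+e^{-z})$, put
\[
g=L^{-1}(p),\qquad v=L'(g)=p(1-p),\qquad \langle a,b\rangle=E[v(X)a(X)b(X)].
\]
By (iii), the norm $\|\cdot\|$ of this inner product is equivalent to the ordinary $L^2$ norm. The supremum norm on $\X$ is denoted by $\|\cdot\|_\infty$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Estimation of $F_1,F_0$}\label{sec:est}

\subsection{Basics}

Let $\V=\V_n$ be the linear span of $K=K(n)$ given polynomials, regarded as functions on $\X$. We make three assumptions.
\begin{itemize}
\item[H1.] $\V$ contains all polynomials of degree at most $d$ whenever $K>(d+1)^l$.
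\item[H2.] $p$ is the restriction to $\X$ of an $s$ times continuously differentiable function on $\R^l$, with $s>5l/2$, and $K\asymp n^\nu$ with
\[
\frac1{4(s/l-1)}<\nu<\frac16 .
\]
\item[H3.] $\|u\|_\infty\le CK\|u\|$ for all $u\in\V$.
\end{itemize}
Assumption H1 is the sieve condition of \cite{CDG}. Assumption H2 is weaker than its counterpart there, which has the same lower bound on $\nu$ but requires $s\ge7l$ and $\nu<1/9$. Assumption H3 is the covariate condition; it is verified for the setting of \cite{HIR} in Section~\ref{sec:design}.

Write $\Pn f=n^{-1}\sum_if(A_i)$. The sieve estimator is $\widehat p=L(\widehat g)$, where $\widehat g$ maximizes over $\gamma\in\V$ the concave log-likelihood
\[
\ell_n(\gamma)=\Pn\left[T\gamma-\log(1+e^\gamma)\right].
\]
If there is no maximizer, set $\widehat g=0$. Any maximizer satisfies the likelihood equations
\begin{equation}\label{eq:score}
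\Pn[u(T-\widehat p)]=0\qquad\text{for all }u\in\V .
\end{equation}

\begin{theorem}\label{th:rate}
Under H1--H3, $\ell_n$ has a unique maximizer with probability tending to one, and $\|\widehat g-g\|_\infty=o_p(n^{-1/4})$.
\end{theorem}
\noindent{\bf Proof.} Given in the Appendix.

\medskip
Put $\widehat p_1=\widehat p$, $\widehat p_0=1-\widehat p$ and $I_y=I_{(Y\le y)}$. The H\'ajek-type estimators and their empirical processes are
\[
\widehat F_{j,n}(y)=\frac{\Pn[I_{(T=j)}I_y/\widehat p_j]}{\Pn[I_{(T=j)}/\widehat p_j]},\qquad
W_{j,n}(y)=\sqrt n\,\bigl(\widehat F_{j,n}(y)-F_j(y)\bigr),\qquad j=1,0 .
\]

\subsection{Main asymptotic results}

Let $\Pi$ be the orthogonal projection onto $\V$ for $\langle\cdot,\cdot\rangle$. With $g_1=g$ and $g_0=-g$, define
\begin{equation}\label{eq:bias}
a_{j,y}(x)=\frac{F_j(y|x)-F_j(y)}{p_j(x)},\qquad
b_{j,n}(y)=\langle a_{j,y}-\Pi a_{j,y},\;g_j-\Pi g_j\rangle .
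\end{equation}
The functions $b_{j,n}$ are not random. Write $W_n=(W_{1,n},W_{0,n})$ and $b_n=(b_{1,n},b_{0,n})$. Weak convergence is understood in the space of bounded functions $\R\to\R^2$ with the supremum norm.

\begin{theorem}\label{th:main}
Under H1--H3, $W_n-\sqrt n\,b_n$ converges weakly to a centered Gaussian process $W=(W_1,W_0)$ with covariance kernel
\begin{equation}\label{eq:cov}
\begin{split}
E[W_j(y)W_k(t)]={}&I_{(j=k)}\,E\left[\frac{F_j(y\wedge t|X)-F_j(y|X)F_j(t|X)}{p_j(X)}\right]\\
&+\mathrm{Cov}\bigl(F_j(y|X),F_k(t|X)\bigr).
\end{split}
\end{equation}
One has $W_j=B_j\circ F_j$, where $B_j$ has continuous trajectories on $[0,1]$. Moreover, $W_n$ itself converges weakly to $W$ if and only if
\begin{equation}\label{eq:iff}
\sqrt n\,\sup_y|b_{j,n}(y)|\to0,\qquad j=1,0 .
\end{equation}
\end{theorem}
\noindent{\bf Proof.} Given in the Appendix.

\medskip
The kernel (\ref{eq:cov}) is that of \cite[Prop.~2]{CDG}. The continuity of $F_j(y)$ and $F_j(y|x)$ assumed there is not needed. Condition (\ref{eq:iff}) is easy to check.

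\begin{corollary}\label{cor}
Under H1--H3, $W_n$ converges weakly to $W$ in each of the following cases.
\begin{itemize}
\item[(a)] $\nu\ge l/(2s)$.
\item[(b)] For some $r\le s$, the functions $F_j(y|\cdot)$ have extensions to $\R^l$ whose derivatives up to order $r$ are continuous and bounded uniformly in $y$, and $\nu>l/(2(s+r))$.
\end{itemize}
\end{corollary}
\noindent{\bf Proof.} Given in the Appendix.

\medskip
For $s\ge7l$, case (a) includes all $\nu\in[1/14,1/6)$, with no assumption on the outcomes. It includes all $\nu\in(0,1/6)$ if $p$ is infinitely differentiable. Case (b) covers the whole range in H2 as soon as $r\ge s-2l$.

\section{Role of the assumptions}\label{sec:role}

\subsection{The bias term}

The hypotheses of \cite[Prop.~2]{CDG} do not imply (\ref{eq:iff}), even when the covariate distribution is as regular as in \cite{HIR}.

\begin{proposition}\label{prop:counter}
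Let $l=1$, $s=7$ and $K=\lfloor n^{1/23}\rfloor$, so that $1/(4(s/l-1))=1/24<\nu<1/9$. Let $\V$ consist of the polynomials of degree less than $K$. There is a model satisfying (i)--(iii) and H1--H3 in which $X$ has a continuous positive density on $[-1,1]$, each $F_j(y|x)$ is jointly continuous and is continuously differentiable in $x$, and yet $W_{1,n}(1/2)\to-\infty$ in probability.
\end{proposition}
\noindent{\bf Proof.} Given in the Appendix.

\subsection{The distribution of the covariates}\label{sec:design}

In \cite{HIR}, $\X$ is a rectangle, $X$ has a density bounded away from zero, and $\V$ is spanned by the first $K$ monomials in order of degree. Then H3 is the usual bound for power series (cfr.\ \cite{Newey97}). Indeed, expand a polynomial $u$ of degree at most $d$ in products of Legendre polynomials. The Cauchy--Schwarz inequality and $\sum_{k=0}^d(2k+1)=(d+1)^2$ give $\|u\|_\infty\le C(d+1)^l\|u\|$. The largest degree $d$ in $\V$ satisfies $K\ge\binom{d+l-1}{l}\ge d^l/l!$, and H3 follows. It also holds, trivially, when $\X$ is finite, as in the simulations of \cite{CDG}.

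Compactness of $\X$ alone is not enough. Take $p=1/2$, $P(X=1/k)=2^{-k}$ for $k\ge1$, and the polynomials of degree less than $K\asymp n^\nu$. With probability tending to one, the sample contains at most $2\log_2n<K$ distinct values of $X$. With probability bounded away from zero, the value $1/\lceil\log_2n\rceil$ occurs exactly once. When both events occur, some $u\in\V$ equals one at that value and zero at the other observed values. Then (\ref{eq:score}) is impossible, and the likelihood has no maximizer.

\section*{Appendix - Technical lemma and proofs}

Write $Pf=E[f(A)]$ and $\Gn=\sqrt n(\Pn-P)$. If $f$ depends on the sample, $P$ integrates over its argument only. Besides symmetrization and Doob's inequality, three textbook facts are used.
\begin{itemize}
\item[F1.] {\em Jackson's theorem} \cite{Lorentz}. A function on a compact rectangle whose derivatives up to order $r$ are continuous and bounded by $\beta$ is uniformly within $C\beta d^{-r}$ of a polynomial of degree at most $d$.
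\item[F2.] {\em Bracketing} \cite[Th.~19.5]{vdV}. If a class of functions is covered by $O(\epsilon^{-2})$ brackets of $L^2(P)$-size $\epsilon$, then it is Donsker. In particular, $\Gn$ is asymptotically equicontinuous on it for the $L^2(P)$ distance.
\item[F3.] {\em Kolmogorov's criterion} \cite[Th.~12.3]{Bill}. Continuous processes $\xi_n$ with $\xi_n(0)=0$ and $E(\xi_n(t)-\xi_n(y))^4\le C(t-y)^2$ form a tight sequence in $C[0,1]$.
\end{itemize}
By (iii), $g$ is as smooth as $p$. Hence F1, H1 and H2 provide $q=q_n\in\V$ such that
\begin{equation}\label{eq:rates}
\|g-q\|_\infty\le CK^{-s/l},\qquad\text{and also}\qquad K^{-s/l}+\sqrt{K/n}=o(n^{-1/4}/K).
\end{equation}

\begin{lemma}\label{lem}
Let $\mathcal U$ be a non-random linear space of bounded functions of $A$, of dimension at most $d$. There is a random variable $M$ with $EM^2\le16d$ such that, almost surely,
\[
|\Gn[uI_y]|\le M\,(Pu^2)^{1/2}\qquad\text{for all }u\in\mathcal U\text{ and all }y\le+\infty .
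\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem}]
Fix $u$, and let $\varepsilon_i$ be independent random signs. By symmetrization \cite[Lemma~2.3.1]{vdVW},
\[
E\sup_y(\Gn[uI_y])^2\le\frac4n\,E\sup_y\Bigl(\sum_{i:\,Y_i\le y}\varepsilon_iu(A_i)\Bigr)^2\le16\,Pu^2 .
\]
The last step is Doob's $L^2$ inequality, applied conditionally on the data after sorting the $Y_i$. Now take $M^2=\sum_k\sup_y(\Gn[u_kI_y])^2$, where $(u_k)$ is an $L^2(P)$-orthonormal basis of $\mathcal U$ modulo null functions, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:rate}]
Apply Lemma~\ref{lem}, with $y=+\infty$, to $\{(T-p)u:u\in\V\}$ and to the span of $\{vuu':u,u'\in\V\}$. The dimensions are at most $K$ and $K^2$. Uniformly in $u\in\V$, this gives
\begin{align*}
|\Pn[(T-p)u]|&\le O_p(\sqrt{K/n})\,\|u\|,\\
\bigl|\Pn[vu^2]-\|u\|^2\bigr|&\le O_p(K/\sqrt n)\,\|u\|_\infty\|u\|\le o_p(1)\,\|u\|^2,
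\end{align*}
by H3 and $K^2/\sqrt n\to0$. So, with probability tending to one,
\begin{equation}\label{eq:norms}
c\|u\|^2\le\Pn u^2\le C\|u\|^2\qquad\text{for all }u\in\V .
\end{equation}
On this event $\ell_n$ is strictly concave.

Fix $\epsilon\in(0,1)$ and consider the $u\in\V$ with $\|u\|=\rho:=\epsilon n^{-1/4}/K$. By H3, $q$ and $q+u$ are uniformly bounded, so $u(L(q+u)-L(q))\ge cu^2$. On the event (\ref{eq:norms}), the derivative of $\theta\mapsto\ell_n(q+\theta u)$ at $\theta=1$ is
\begin{multline*}
\Pn[u(T-p)]+\Pn[u(p-L(q))]-\Pn[u(L(q+u)-L(q))]\\
\le\rho\,\bigl\{O_p(\sqrt{K/n})+CK^{-s/l}-c\rho\bigr\}.
\end{multline*}
By (\ref{eq:rates}), with probability tending to one this is negative for all such $u$ at once. By concavity, the maximum of $\ell_n$ over the ball $\|\gamma-q\|\le\rho$ is then its global maximum. Therefore $\|\widehat g-g\|_\infty\le C\epsilon n^{-1/4}+CK^{-s/l}$, and $\epsilon$ is arbitrary.
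\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
We first reduce to uniform outcomes. Write $Y_{(j)}=F_j^{-1}(U_j)$ a.s., with $U_j$ uniform on $[0,1]$. Here $U_j=F_j(Y_{(j)})$ if $F_j$ is continuous; otherwise the atoms are spread by independent randomization \cite{Rusch}. Condition (i) is preserved, and $Y_{(j)}\le y$ is equivalent to $U_j\le F_j(y)$. Thus $W_{j,n}$, $b_{j,n}$ and the kernel (\ref{eq:cov}) are obtained from those of the $U_j$ by composition with the $F_j$, which is continuous for the supremum norm. In Steps 1--3 we therefore assume $F_j(y)=y$ on $[0,1]$.

Replacing $T$ by $1-T$ changes the signs of $g$ and $\widehat g$ and leaves $v$ and $\Pi$ unchanged. So it suffices to write the calculations for $j=1$. Put
\[
f_y=I_y-y,\qquad a_y=a_{1,y},\qquad h_y=\Pi a_y,\qquad \Delta=\widehat g-g ,
\]
and note that $\|h_y\|\le\|a_y\|\le C$. All remainders below are uniform in $y$.

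\medskip
\noindent{\bf 1.} {\em Expansion}. Define
\[
\psi_y(\gamma)=Tf_y\,(1+e^{-\gamma})-h_y\,(T-L(\gamma)),\qquad D_y=\psi_y'(g)=vh_y-Te^{-g}f_y .
\]
Since $h_y\in\V$, equation (\ref{eq:score}) gives $\Pn[Tf_y/\widehat p]=\Pn\psi_y(\widehat g)$ with probability tending to one. We have $|\psi_y''(\gamma)|\le C(1+|h_y|)$ for $|\gamma-g|\le1$, and $\sup_y\Pn|h_y|=O_p(1)$ by (\ref{eq:norms}). Taylor's formula and Theorem~\ref{th:rate} yield
\[
\Pn[Tf_y/\widehat p]=\Pn\psi_y(g)+P[D_y\Delta]+n^{-1/2}\Gn[D_y\Delta]+o_p(n^{-1/2}).
\]
By (i), $P\psi_y(g)=0$ and $E[D_y|X]=v(h_y-a_y)$. Now $a_y-h_y$ is orthogonal to $\V$, which contains both $\widehat g$ and $\Pi g$. This gives the key identity
\[
P[D_y\Delta]=\langle a_y-h_y,\;g-\widehat g\rangle=\langle a_y-h_y,\;g-\Pi g\rangle=b_{1,n}(y).
\]

Next, $D_y\Delta=(vh_y+yTe^{-g})\Delta-(Te^{-g}\Delta)I_y$. The functions $(vh_y+yTe^{-g})\Delta$ and $Te^{-g}\Delta$ have $L^2(P)$ norms at most $C\|\Delta\|_\infty$. Both lie in the span of the functions $vuw$ and $Te^{-g}w$, with $u\in\V$ and $w\in\V+\R g$. This space is non-random and has dimension at most $(K+1)^2$. By Lemma~\ref{lem}, $\Gn[D_y\Delta]=O_p(K)\,o_p(n^{-1/4})=o_p(1)$. Hence
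\begin{equation}\label{eq:exp}
\sqrt n\,\Pn[Tf_y/\widehat p]-\sqrt n\,b_{1,n}(y)=\Gn[Tf_y/p]-\Gn[h_y(T-p)]+o_p(1).
\end{equation}

\medskip
\noindent{\bf 2.} {\em Asymptotic equicontinuity}. The functions $TI_y/p$ increase with $y$, and $P(TI_t/p-TI_y/p)^2\le|t-y|/\delta$. By F2, the process $\Gn[Tf_y/p]=\Gn[TI_y/p]-y\,\Gn[T/p]$ is asymptotically equicontinuous in $y$.

For $y<t$, the variable $F_1(t|X)-F_1(y|X)$ lies in $[0,1]$ and has mean $t-y$, so its variance is at most $t-y$. Thus
\begin{equation}\label{eq:holder}
\|h_t-h_y\|^2\le\|a_t-a_y\|^2\le C|t-y| .
\end{equation}
By (\ref{eq:holder}) and H3, the process $\Gn[h_y(T-p)]$ is continuous, and it vanishes at $y=0$. For the centered function $w=(h_t-h_y)(T-p)$, the same two bounds give
\[
E(\Gn w)^4\le3(Pw^2)^2+n^{-1}Pw^4\le C(1+K^2/n)(t-y)^2 .
\]
By F3, this process is asymptotically equicontinuous too.

\medskip
\noindent{\bf 3.} {\em Identification of the limit}. Polynomials are dense in $L^2$ of the law of $X$, by (ii). So, by H1, for each $y$
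\[
E\bigl(\Gn[(h_y-a_y)(T-p)]\bigr)^2=\|h_y-a_y\|^2\to0 .
\]
For fixed $y$ we may thus replace $h_y$ by $a_y$ in (\ref{eq:exp}). The right-hand side becomes $\Gn Z_1(y)+o_p(1)$, where
\[
Z_j(y)=\frac{I_{(T=j)}}{p_j(X)}\bigl(I_y-F_j(y|X)\bigr)+\bigl(F_j(y|X)-F_j(y)\bigr).
\]
The first summand has conditional mean zero given $X$, and $I_{(T=1)}I_{(T=0)}=0$. Hence $E[Z_j(y)Z_k(t)]$ equals (\ref{eq:cov}). By the multivariate central limit theorem and Step 2, the processes (\ref{eq:exp}) for $j=1,0$ converge jointly to a Gaussian process $(B_1,B_0)$ with this covariance and continuous trajectories.

Finally, $W_{1,n}(y)$ is $\sqrt n\,\Pn[Tf_y/\widehat p]$ divided by $\Pn[T/\widehat p]$. The numerator is $O_p(n^{1/4})$, because $|b_{1,n}(y)|\le C\|g-q\|=o(n^{-1/4})$. By Theorem~\ref{th:rate}, the denominator is $\Pn[T/p]+o_p(n^{-1/4})=1+o_p(n^{-1/4})$. The division therefore changes the numerator by $o_p(1)$. This proves the convergence of $W_n-\sqrt n\,b_n$.

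\medskip
\noindent{\bf 4.} {\em Removal of the centering}. Return to the original outcomes. Condition (\ref{eq:iff}) is clearly sufficient. Conversely, suppose that $W_n$ converges weakly to $W$, and take any sequence $y_n$. Along any subsequence on which $F_j(y_n)$ has a limit $t$, both $W_{j,n}(y_n)$ and $W_{j,n}(y_n)-\sqrt n\,b_{j,n}(y_n)$ converge in law to $B_j(t)$, by continuity of $B_j$. The constants $\sqrt n\,b_{j,n}(y_n)$ must then tend to zero, and (\ref{eq:iff}) follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
By (\ref{eq:bias}) and (\ref{eq:rates}),
\[
\sqrt n\,|b_{j,n}(y)|\le C\sqrt n\,K^{-s/l}\,\|a_{j,y}-\Pi a_{j,y}\| .
\]
The last factor tends to zero for each $y$. It does so uniformly, because $\{a_{j,y}\}_y$ is totally bounded by (\ref{eq:holder}) and projections are contractions. In case (a), $\sqrt nK^{-s/l}$ is bounded. In case (b), the last factor is $O(K^{-r/l})$ by F1, and $\sqrt nK^{-(s+r)/l}\to0$. In both cases (\ref{eq:iff}) holds.
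\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:counter}]
Let $x_+=\max(x,0)$ and $g(x)=x_+^8$, so that $p=L(g)$ is seven times continuously differentiable. Give $X$ the density $\lambda/v(x)$ on $[-1,1]$, where $\lambda$ is the normalizing constant. Then H3 holds by Section~\ref{sec:design}, and $\langle a,b\rangle=\lambda\int_{-1}^1ab\,dx$. Given $X$, let $T$, $Y_{(1)}$, $Y_{(0)}$ be independent, with
\[
F_0(y|x)=y,\qquad F_1(y|x)=y+y(1-y)\,p(x)\,(x_+^2-\kappa),\qquad 0\le y\le1,
\]
where $\kappa=E[p(X)X_+^2]/E[p(X)]$. These are d.f.s because $|p(x)(x_+^2-\kappa)|\le1$, and they have the stated regularity. Moreover $F_1(y)=y$ and $a_{1,1/2}=(x_+^2-\kappa)/4$.

Let $\Lambda_k$ be the Legendre polynomials and $J_k(m)=\int_0^1x^m\Lambda_k(x)\,dx$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
b_{1,n}(1/2)=\frac\lambda4\sum_{k\ge K}\Bigl(k+\frac12\Bigr)J_k(2)J_k(8).
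\end{equation}
Multiply Legendre's equation $((1-x^2)\Lambda_k')'=-k(k+1)\Lambda_k$ by $x^m$ and integrate by parts over $[0,1]$. Using $\Lambda_k'(0)=k\Lambda_{k-1}(0)$, we get
\[
J_k(0)=\frac{\Lambda_{k-1}(0)}{k+1},\qquad
J_k(m)=-\frac{m(m-1)}{k(k+1)-m(m+1)}\,J_k(m-2),\quad 2\le m<k .
\]
Hence $J_k(2)J_k(8)=-c_kJ_k(0)^2$ for $k>8$, with $c_k>0$ and $c_k\asymp k^{-10}$. For even $k>0$, $J_k(0)=0$. For odd $k$, $J_k(0)^2\asymp k^{-3}$, since $|\Lambda_{2i}(0)|=\binom{2i}{i}4^{-i}\asymp i^{-1/2}$. By (\ref{eq:parseval}),
\[
-\sqrt n\,b_{1,n}(1/2)\asymp\sqrt n\,K^{-11}\asymp n^{1/46}\to\infty .
\]
By Theorem~\ref{th:main}, $W_{1,n}(1/2)-\sqrt n\,b_{1,n}(1/2)$ is bounded in probability, and the claim follows.
\end{proof}

\end{document}
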